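# A short convergence proof for the symmetric version of the generalized alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Duan and Sun proposed a symmetric version of the generalized alternating direction method of multipliers (SGADMM) for two-block separable convex programming, and analyzed it by means of three block matrices. This paper gives a short, self-contained proof of their convergence theorems. The block-matrix calculations are replaced by one sum of squares and one application of $2ab\le a^2+b^2$. Suppose that the Lagrangian has a saddle point, that the proximal matrices $R_i$ are positive semi-definite, and that $R_i+\beta A_i^\top A_i$ is positive definite for $i=1,2$. For every relaxation factor $\alpha>1$ we obtain global convergence and the ergodic and non-ergodic $\mathcal O(1/k)$ rates, with the constants originally stated and with no rank condition on the constraint matrices $A_i$. One further classical step covers $\alpha=1$. A one-dimensional example shows that the contraction constant $(\alpha-1)/\alpha$ cannot be increased.

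**Keywords:** Alternating direction method of multipliers; convex programming; mixed variational inequalities; convergence rate.

**AMS subject classifications.** 90C25, 90C30

## 1 Introduction

The problem studied in this paper is the convex program

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\},\tag{1}$$

in which two blocks of variables interact only through a linear equation. Here $\theta_i$ is a convex function on $\mathcal R^{n_i}$, $\mathcal X_i\subseteq\mathcal R^{n_i}$ is a convex set, $A_i\in\mathcal R^{l\times n_i}$ and $b\in\mathcal R^l$. Many models in signal processing and statistics have this form [1]. For instance, the sparse recovery problem $\min_x\mu\|x\|_1+\frac12\|Ax-y\|^2$ corresponds to

$$\theta_1=\tfrac12\|\cdot\|^2,\qquad\theta_2=\mu\|\cdot\|_1,\qquad A_1=-I,\qquad A_2=A,\qquad b=y.$$

In this example $A$ usually has fewer rows than columns, so it is useful to have an analysis that does not require full column rank.

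### 1.1 Existing algorithms and analyses

The alternating direction method of multipliers (ADMM) [2, 3] minimizes the augmented Lagrangian of (1), with penalty $\beta>0$, over $x_1$ and then over $x_2$, and finally updates the multiplier. The generalized ADMM of Eckstein and Bertsekas [4] inserts a relaxation factor $\alpha\in(0,2)$ into the last two steps. In SGADMM, due to Liu, Duan and Sun [5], the factor enters both subproblems, whose penalties become $\alpha\beta$ and $(2\alpha-1)\beta$, and it may take any value in $[1,+\infty)$. The main results of [5] are global convergence for $\alpha>1$ and two $\mathcal O(1/k)$ rates.

The proof in [5], the only one for SGADMM known to us, follows the prediction-correction framework of He and Yuan [6, 7]. It introduces three block matrices $M,Q,H$, proves $H\succeq0$ by a Kronecker factorization, and verifies $HM=Q$. It then bounds $Q^\top+Q-M^\top HM$ from below by a case distinction and a second factorization. The non-ergodic rate needs another calculation, involving $M^{-1}$.

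Two other lines of work are close to ours. Gonçalves, Melo and Monteiro [8] and Adona, Gonçalves and Melo [9] treat the proximal and the generalized ADMM as inexact proximal point methods. Checking the error criterion again requires expanding block quadratic forms. Lu and Yang [10] give a very short proof of the ergodic rate for proximal point iterations in a seminorm, including the classical ADMM, and they allow an error dominated by the squared length of the step. These papers do not treat SGADMM.

### 1.2 Contributions and organization

Our proof rests on replacing the multiplier $\lambda$ by

$$\lambda-(\alpha-1)\beta A_2x_2 .$$

In this coordinate the seminorm of [5] is a sum of squares, and the multiplier update is just a step of $-\alpha\beta$ times the constraint residual. An iteration then satisfies the proximal point inequality up to a single inner product. The inequality $2ab\le a^2+b^2$ bounds this inner product by the fraction $1/\alpha$ of the squared step, which explains the range $\alpha\ge1$.

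This estimate (Lemma 2.1) gives both the contraction inequality and the monotonicity of the step lengths. The matrices $Q$ and $M$ are not needed, and no matrix inequality has to be verified. Theorems 3.1–3.4 below are the theorems with the same numbers in [5], proved without the standing full-rank assumption of that paper. No external result is used beyond elementary facts about convex functions.

The seminorm and the auxiliary sequence are those of [5]. Lemma 3.1 has the form used in [8, 9], and absorbing an error into the squared step is as in [10]. Comparing two consecutive iterations to get a non-ergodic rate is an idea of He and Yuan [11]. Our contribution is the change of coordinate and the shorter argument that it permits.

Section 2 sets up the variational inequality and proves the basic estimate. Section 3 states the algorithm and proves the convergence results. Section 4 works out an example, and Section 5 concludes.

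## 2 Preliminaries

We write $x=(x_1,x_2)$, $w=(x_1,x_2,\lambda)$ and $\theta(x)=\theta_1(x_1)+\theta_2(x_2)$. The three blocks of any other vector $u\in\mathcal R^{n_1}\times\mathcal R^{n_2}\times\mathcal R^l$ are denoted by $u_1,u_2,u_3$. The Euclidean norm is $\|\cdot\|$, and $\|y\|_R^2=y^\top Ry$ for a symmetric matrix $R\succeq0$. Two assumptions are in force throughout.

**Assumption 2.1.** The functions $\theta_i:\mathcal R^{n_i}\to(-\infty,+\infty]$ are closed, proper and convex, and the sets $\mathcal X_i$ are closed and convex.

**Assumption 2.2.** The Lagrangian of (1) has a saddle point; that is, the set $\mathcal W^*$ defined below is nonempty.

The Slater-type condition in [5] serves only to secure such a saddle point.

### 2.1 The mixed variational inequality problem

Set

$$\mathcal W=(\mathcal X_1\cap\operatorname{dom}\theta_1)\times(\mathcal X_2\cap\operatorname{dom}\theta_2)\times\mathcal R^l,\qquad F(w)=(-A_1^\top\lambda,\ -A_2^\top\lambda,\ A_1x_1+A_2x_2-b).$$

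The map $F$ is affine with skew-symmetric linear part. Hence, for $w',w\in\mathcal W$, the gap

$$\Phi(w',w):=\theta(x')-\theta(x)+(w'-w)^\top F(w)=\theta(x')-\theta(x)+(w'-w)^\top F(w')\tag{2}$$

is convex in $w'$ and satisfies $\Phi(w',w)=-\Phi(w,w')$. Let $\mathcal W^*$ be the set of all $w^*\in\mathcal W$ such that

$$\Phi(w,w^*)\ge0,\qquad\forall w\in\mathcal W.\tag{3}$$

Taking $w=(x^*,\lambda)$ with arbitrary $\lambda$ shows that $A_1x_1^*+A_2x_2^*=b$. Taking $w=(x,\lambda^*)$ with feasible $x$ then shows that $x^*$ solves (1).

We use the first-order condition in the following form. Let $f$ be convex and $q$ differentiable, and let $y\in\mathcal X\cap\operatorname{dom}f$ minimize $f+q$ over a convex set $\mathcal X$. Then

$$f(y)-f(y')\le-(y-y')^\top\nabla q(y),\qquad\forall y'\in\mathcal X\cap\operatorname{dom}f.\tag{4}$$

To see this, compare $y$ with $y+s(y'-y)$, use the convexity of $f$, divide by $s$ and let $s\downarrow0$.

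### 2.2 One seminorm and its property

Fix $\alpha\ge1$, $\beta>0$ and symmetric matrices $R_1,R_2\succeq0$, and put

$$\rho=\alpha\beta,\qquad\sigma=(\alpha-1)\beta,\qquad\text{so that}\qquad\rho-\sigma=\beta,\quad\rho+\sigma=(2\alpha-1)\beta.$$

Define a positive semi-definite symmetric bilinear form by

$$\langle u,v\rangle_H=u_1^\top R_1v_1+u_2^\top R_2v_2+\rho\,(A_2u_2)^\top(A_2v_2)+\frac1\rho\,(u_3-\sigma A_2u_2)^\top(v_3-\sigma A_2v_2).\tag{5}$$

Write $\|u\|_H^2=\langle u,u\rangle_H$ and $Nu=(0,0,\beta A_2u_2)$.

**Remark 2.1.** Since $\rho+\sigma^2/\rho=\frac{2\alpha^2-2\alpha+1}{\alpha}\beta$ and $-\sigma/\rho=\frac{1-\alpha}{\alpha}$, the matrix of (5) is exactly the matrix $H$ of [5]. Our bounds are therefore in the same seminorm as theirs.

**Lemma 2.1.** For any vectors $u,v$ and $z=u-v$,

$$2\langle v-Nz,\,z\rangle_H\le\|u\|_H^2-\|v\|_H^2-\frac{\alpha-1}{\alpha}\|z\|_H^2.\tag{6}$$

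**Proof.** We have $2\langle v,z\rangle_H=\|u\|_H^2-\|v\|_H^2-\|z\|_H^2$, and by (5),

$$-2\langle Nz,z\rangle_H=-\frac2\alpha(A_2z_2)^\top(z_3-\sigma A_2z_2)\le\frac1\alpha\Big(\rho\|A_2z_2\|^2+\frac1\rho\|z_3-\sigma A_2z_2\|^2\Big)\le\frac1\alpha\|z\|_H^2 .$$

Adding the two relations gives (6). $\square$

## 3 Algorithm and convergence results

### 3.1 Algorithm

**Algorithm 3.1 (SGADMM [5]).** Take $\alpha\ge1$, $\beta>0$, $R_1,R_2\succeq0$ and a starting point $w^0$. For $k=0,1,\dots$, compute

$$\begin{cases}
x_1^{k+1}\in\operatorname*{argmin}\limits_{x_1\in\mathcal X_1}\big\{\theta_1(x_1)-x_1^\top A_1^\top\lambda^k+\frac{\alpha\beta}2\|A_1x_1+A_2x_2^k-b\|^2+\frac12\|x_1-x_1^k\|_{R_1}^2\big\},\\[2mm]
x_2^{k+1}\in\operatorname*{argmin}\limits_{x_2\in\mathcal X_2}\big\{\theta_2(x_2)-x_2^\top A_2^\top\lambda^k+\frac{(2\alpha-1)\beta}2\|A_1x_1^{k+1}+A_2x_2-b\|^2+\frac12\|x_2-x_2^k\|_{R_2}^2\big\},\\[2mm]
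\lambda^{k+1}=\lambda^k-\beta\big[\alpha A_1x_1^{k+1}-(1-\alpha)(A_2x_2^k-b)+A_2x_2^{k+1}-b\big].
\end{cases}\tag{7}$$

If $R_i+\beta A_i^\top A_i\succ0$ for $i=1,2$, both subproblems are strongly convex and have unique solutions. Results stated without this condition hold for any sequence satisfying (7).

### 3.2 Global convergence

Introduce the step and the two residuals

$$e^k=w^k-w^{k+1},\qquad r^k=A_1x_1^{k+1}+A_2x_2^{k+1}-b,\qquad d^k=A_2e_2^k,$$

so that $A_1x_1^{k+1}+A_2x_2^k-b=r^k+d^k$. The auxiliary point of [5] is

$$\hat w^k=(x_1^{k+1},x_2^{k+1},\hat\lambda^k)\in\mathcal W,\qquad\hat\lambda^k=\lambda^k-\rho(r^k+d^k).$$

The bracket in the last line of (7) equals $\alpha(r^k+d^k)-d^k$. Thus $\lambda^{k+1}=\lambda^k-\rho r^k-\sigma d^k$, and therefore

$$e_3^k-\sigma A_2e_2^k=\rho r^k,\qquad\hat w^k=w^{k+1}-Ne^k.\tag{8}$$

Inserting the first equation into (5), we get, for every vector $u$,

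$$\begin{aligned}
\langle u,e^k\rangle_H&=u_1^\top R_1e_1^k+u_2^\top R_2e_2^k+(A_2u_2)^\top(\rho d^k-\sigma r^k)+u_3^\top r^k,\\
\|e^k\|_H^2&=\|e_1^k\|_{R_1}^2+\|e_2^k\|_{R_2}^2+\rho\|d^k\|^2+\rho\|r^k\|^2 .
\end{aligned}\tag{9}$$

**Lemma 3.1.** For $\alpha\ge1$, $k\ge0$ and $w\in\mathcal W$,

$$\Phi(\hat w^k,w)\le\langle\hat w^k-w,\,e^k\rangle_H.\tag{10}$$

**Proof.** Let $u=\hat w^k-w$. Apply (4) to the two subproblems, and note that $\lambda^k-(\rho+\sigma)r^k=\hat\lambda^k+\rho d^k-\sigma r^k$. This gives

$$\theta_1(x_1^{k+1})-\theta_1(x_1)\le u_1^\top\big(A_1^\top\hat\lambda^k+R_1e_1^k\big),\tag{11}$$

$$\theta_2(x_2^{k+1})-\theta_2(x_2)\le u_2^\top\big(A_2^\top(\hat\lambda^k+\rho d^k-\sigma r^k)+R_2e_2^k\big).\tag{12}$$

Add (11), (12) and the identity $u^\top F(\hat w^k)=-u_1^\top A_1^\top\hat\lambda^k-u_2^\top A_2^\top\hat\lambda^k+u_3^\top r^k$. The left sides sum to $\Phi(\hat w^k,w)$ by (2), and the right sides sum to $\langle u,e^k\rangle_H$ by (9). $\square$

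**Theorem 3.1.** For $\alpha\ge1$, $k\ge0$ and $w\in\mathcal W$,

$$2\Phi(\hat w^k,w)\le\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2-\frac{\alpha-1}{\alpha}\|w^k-w^{k+1}\|_H^2.\tag{13}$$

**Proof.** By (8), $\hat w^k-w=(w^{k+1}-w)-Ne^k$. Combine (10) with Lemma 2.1 for $u=w^k-w$ and $v=w^{k+1}-w$. $\square$

For $w=w^*\in\mathcal W^*$ the left side of (13) is nonnegative by (3), so

$$\|w^{k+1}-w^*\|_H^2+\frac{\alpha-1}{\alpha}\|e^k\|_H^2\le\|w^k-w^*\|_H^2.\tag{14}$$

**Theorem 3.2.** Let $\alpha>1$ and $R_i+\beta A_i^\top A_i\succ0$ for $i=1,2$. Then the sequence $\{w^k\}$ generated by SGADMM converges to a point of $\mathcal W^*$.

**Proof.** By (14), $\|w^k-w^*\|_H$ is nonincreasing for each $w^*\in\mathcal W^*$, and $\|e^k\|_H\to0$.

Consider the quadratic form $\|u\|_H^2+\rho\|A_1u_1+A_2u_2\|^2$. If it vanishes, then (5) gives $R_1u_1=0$, $R_2u_2=0$, $A_2u_2=0$ and $u_3=0$. Hence also $A_1u_1=0$, and the hypothesis forces $u=0$. The form is thus at least $c\|u\|^2$ for some $c>0$. For $u=w^{k+1}-w^*$ we have $A_1u_1+A_2u_2=r^k$. By (9) and the triangle inequality,

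$$c\|w^{k+1}-w^*\|^2\le\|w^{k+1}-w^*\|_H^2+\|e^k\|_H^2\le5\|w^k-w^*\|_H^2,\qquad\forall w^*\in\mathcal W^*.\tag{15}$$

So $\{w^k\}$ is bounded, and some subsequence $\{w^{k_j+1}\}$ has a limit $w^\infty$. Since $d^k\to0$ by (9), equation (8) shows that $\hat w^{k_j}\to w^\infty$ as well. Along this subsequence the right side of (10) tends to zero, by the Cauchy–Schwarz inequality. As $\theta$ is lower semicontinuous,

$$\theta(x^\infty)-\theta(x)+(w^\infty-w)^\top F(w)\le0,\qquad\forall w\in\mathcal W.$$

In particular $\theta(x^\infty)$ is finite, and $w^\infty\in\mathcal W$ because the sets $\mathcal X_i$ are closed. The inequality now reads $\Phi(w,w^\infty)\ge0$, so $w^\infty\in\mathcal W^*$.

Finally, $\|w^k-w^\infty\|_H$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. Then (15) with $w^*=w^\infty$ gives $w^k\to w^\infty$. $\square$

### 3.3 Convergence rate

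**Theorem 3.3.** Let $\alpha\ge1$, $t\ge0$ and $\bar w^t=\frac1{t+1}\sum_{k=0}^t\hat w^k$. Then $\bar w^t\in\mathcal W$ and

$$\theta(\bar x^t)-\theta(x)+(\bar w^t-w)^\top F(w)\le\frac{\|w-w^0\|_H^2}{2(t+1)},\qquad\forall w\in\mathcal W.\tag{16}$$

**Proof.** Sum (13) over $k=0,\dots,t$ and use the convexity of $\mathcal W$ and of $\Phi(\cdot,w)$. $\square$

The non-ergodic rate comes from a second use of Lemma 2.1.

**Lemma 3.2.** For $\alpha\ge1$ and $k\ge0$,

$$\|e^{k+1}\|_H^2\le\|e^k\|_H^2-\frac{\alpha-1}{\alpha}\|e^k-e^{k+1}\|_H^2.\tag{17}$$

**Proof.** Write (10) at step $k$ with $w=\hat w^{k+1}$, and at step $k+1$ with $w=\hat w^k$. Since $\Phi$ is antisymmetric, the sum is

$$0\le\langle\hat w^k-\hat w^{k+1},\,e^k-e^{k+1}\rangle_H .$$

By (8), $\hat w^k-\hat w^{k+1}=e^{k+1}-N(e^k-e^{k+1})$. Apply Lemma 2.1 with $u=e^k$ and $v=e^{k+1}$. $\square$

**Theorem 3.4.** Let $\alpha>1$. For every $w^*\in\mathcal W^*$ and $t\ge0$,

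$$\|w^t-w^{t+1}\|_H^2\le\frac{\alpha}{(t+1)(\alpha-1)}\|w^0-w^*\|_H^2.\tag{18}$$

**Proof.** By (17) and then (14), $(t+1)\|e^t\|_H^2\le\sum_{k=0}^t\|e^k\|_H^2\le\frac{\alpha}{\alpha-1}\|w^0-w^*\|_H^2$. $\square$

**Remark 3.1.** The constants in (13) and (18) are those stated in [5]. The argument written there yields only half of the last term of (13), because a factor $\frac12$ is dropped at the end of the proof of [5, Lemma 3.3]. The proof above confirms the stated constants. Inequality (17) improves the constant of [5, Lemma 3.5] by a factor of two.

### 3.4 The endpoint $\alpha=1$

At $\alpha=1$ the scheme (7) is the proximal ADMM, for which [5] refers to the literature. We include this case so that the whole interval $[1,+\infty)$ is covered. The one additional step is classical; see [1, Appendix A] and [9, Lemma 3.2].

**Theorem 3.5.** Let $\alpha=1$. Then $\|w^t-w^{t+1}\|_H^2\le\frac1t\|w^0-w^*\|_H^2$ for all $t\ge1$ and $w^*\in\mathcal W^*$. If $R_i+\beta A_i^\top A_i\succ0$ for $i=1,2$, then $\{w^k\}$ converges to a point of $\mathcal W^*$.

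**Proof.** Here $\rho=\beta$ and $\sigma=0$. Take $w=w^*$ in (10) and keep the cross term $\langle Ne^k,e^k\rangle_H=\beta(d^k)^\top r^k$ instead of estimating it:

$$\|w^{k+1}-w^*\|_H^2+\|e^k\|_H^2+2\beta(d^k)^\top r^k\le\|w^k-w^*\|_H^2.\tag{19}$$

Put $V_k=\|w^k-w^*\|_H^2+\|e_2^{k-1}\|_{R_2}^2$ for $k\ge1$. By (9), $\|e^0\|_H^2+2\beta(d^0)^\top r^0\ge\|e_2^0\|_{R_2}^2$, so (19) gives $V_1\le\|w^0-w^*\|_H^2$.

The multiplier $\hat\lambda^k+\rho d^k-\sigma r^k$ in (12) is now $\lambda^{k+1}$. For $k\ge1$, add (12) at step $k$ with $x_2=x_2^k$ to (12) at step $k-1$ with $x_2=x_2^{k+1}$. Since $\lambda^k-\lambda^{k+1}=\beta r^k$, we obtain

$$2\beta(d^k)^\top r^k\ge2(e_2^k)^\top R_2(e_2^k-e_2^{k-1})\ge\|e_2^k\|_{R_2}^2-\|e_2^{k-1}\|_{R_2}^2 .$$

With (19) this gives $V_{k+1}+\|e^k\|_H^2\le V_k$, and hence $\sum_{k\ge1}\|e^k\|_H^2\le\|w^0-w^*\|_H^2$. The rate follows from (17). The proof of Theorem 3.2 used $\alpha>1$ only to obtain $\|e^k\|_H\to0$, so it now applies unchanged. $\square$

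## 4 An example

Take $n_1=n_2=l=1$, $A_1=A_2=1$, $b=0$, $\theta_1=\theta_2=0$, $\mathcal X_1=\{0\}$, $\mathcal X_2=\mathcal R$ and $R_1=R_2=0$. Then $\mathcal W^*=\{0\}$, and (7) becomes

$$x_1^{k+1}=0,\qquad x_2^{k+1}=\frac{\lambda^k}{\rho+\sigma},\qquad\lambda^{k+1}=\lambda^k-\beta x_2^{k+1}-\sigma x_2^k .$$

Starting from $w^0=(0,0,\rho+\sigma)$ we find $w^1=(0,1,2\sigma)$. By (5),

$$\|w^0\|_H^2-\|w^1\|_H^2=2\sigma,\qquad\|w^0-w^1\|_H^2=2\rho .$$

Since $\sigma/\rho=(\alpha-1)/\alpha$, inequality (14) is an equality at $k=0$. Thus, for every $\alpha\ge1$, the constant in (13) and (14) is the best possible.

The example also bears on the case $\alpha<1$, which is left open in [5]. For $\alpha>\frac12$ the iteration is still defined. With $s=(\alpha-1)/(2\alpha-1)$ and $\lambda^{-1}:=0$, it gives $\lambda^{k+1}=2s\lambda^k-s\lambda^{k-1}$. If $\frac12<\alpha\le\frac45$, then $s\le-\frac13$, and the characteristic roots $z_\pm=s\pm\sqrt{s^2-s}$ satisfy $z_-\le-1$ and $0<z_+<\frac12$. Hence

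$$\lambda^k=\lambda^0\,\frac{z_+^{k+1}-z_-^{k+1}}{z_+-z_-}$$

has no limit, and Theorem 3.2 does not extend to these values of $\alpha$.

## 5 Conclusions

In the coordinate $\lambda-(\alpha-1)\beta A_2x_2$, the analysis of SGADMM reduces to the optimality conditions of its two subproblems (Lemma 3.1) and one elementary estimate (Lemma 2.1). When a saddle point exists and $R_i+\beta A_i^\top A_i\succ0$, these give global convergence and both $\mathcal O(1/k)$ rates for all $\alpha>1$. One classical step adds $\alpha=1$. Convergence can fail for $\frac12<\alpha\le\frac45$, and we do not decide the range $\frac45<\alpha<1$.
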